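# Essential Loss without Scores: Tight Convex Bounds in Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The essential loss of Chen et al. lies between the measure-based ranking errors and the convex losses used in training. All of those losses are applied to the outputs of a scoring function. In this work, we ask whether the scoring function is needed, and what it costs. We show that the known upper bounds hold, with unchanged constants, for arbitrary non-transitive preference functions, provided that sorting is replaced by a local search. This freedom yields a convex upper bound on the unit-weight essential loss whose minimum risk is at most twice the best achievable risk, for every label distribution and any number of rating levels. No convex bound does better. In contrast, for $n$ objects and $K$ levels, the best factor attainable by a convex bound on scores is $\Theta(n/\log(2n/K))$. As by-products, we obtain a 2-approximation algorithm for minimizing the expected essential loss, and we reduce the polynomial-time guarantee for sorting with $b$ corrupted objects from $3b$ errors to $2b$.

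## 1 Introduction

A ranker is evaluated by a measure such as NDCG or MAP, but it is usually trained with a convex loss. Chen, Liu, Lan, Ma and Li [7] connected the two through the *essential loss*, which counts the mistakes made when a list is built by repeatedly selecting the best remaining object. Up to normalization, it dominates (1−NDCG) and (1−MAP), and it is dominated by the losses of Ranking SVM, RankBoost, RankNet and ListMLE. They also reweighted these losses to tighten the bounds.

Tightness matters as soon as the labels are noisy. A bound whose minimum is far above the smallest achievable error guarantees little about its minimizer. We call the worst-case ratio of these two minima the *gap* of the bound.

Our starting point is that the four losses see the scoring function $f$ only through the differences $f(x_i)-f(x_j)$. They remain meaningful if the differences are replaced by the outputs of a preference function $g(x_i,x_j)$, which may contain cycles. This leads to the question of this paper: *does the essential loss need a scoring function, and how tight can a convex bound be with and without one?*

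The difficulty is to turn cyclic preferences into a list. Existing reductions from ranking to classification control the number of inverted pairs. The essential loss behaves differently. Dropping the best object to the bottom costs one, and lifting the worst object to the top costs $n-1$, although both moves invert $n-1$ pairs.

We use a list in which every object is, on average, preferred to each block of objects immediately following it. A short counting argument shows that such a list satisfies the bounds of [7] for all labels at once. It also gives a convex loss with gap two, which is optimal. We then determine the best gap of a convex loss on scores, up to a constant factor, and find that it is nearly linear in $n$. Hence no reweighting or other convex redesign of a score-based loss can come close.

## 2 Related work

In this section, we fix the notation and recall the losses and bounds on which we build.

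### 2.1 Loss functions in learning to rank

We identify the objects with $1,\dots,n$. Their labels are $\mathcal L=(l(1),\dots,l(n))\in\{0,\dots,K-1\}^n$, where $2\le K\le n$. A ranked list $\pi$ has object $\pi(s)$ at position $s$. The set $Y_{\mathcal L}$ consists of the lists along which the labels are non-increasing.

The output of a preference function [8] is a real matrix $g$ with $g_{ij}=-g_{ji}$. We call $g$ a *tournament* if $g_{ij}=\pm1$ for all $i\neq j$. The pairwise and ListMLE losses can be written as

$$L^p(g,\mathcal L)=\sum_{l(i)>l(j)}\phi(g_{ij}),\qquad L^l(g,y)=\sum_{s=1}^{n-1}\ln\Big(1+\sum_{t>s}e^{-g_{y(s)y(t)}}\Big),$$

where $y\in Y_{\mathcal L}$ and $\phi(z)$ is $(1-z)_+$, $e^{-z}$ or $\log_2(1+e^{-z})$. Their usual forms are the case $g_{ij}=f_i-f_j$ for a score vector $f\in\mathbb R^n$.

### 2.2 Ranking measures and the essential loss

Let $\beta(1)\ge\dots\ge\beta(n-1)\ge0$ be weights, which may depend on $\mathcal L$. The essential loss is

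$$L_\beta(\pi,\mathcal L)=\min_{y\in Y_{\mathcal L}}\sum_{s=1}^{n-1}\beta(s)\,I_{\{\pi\text{ puts some }y(t),\ t>s,\text{ before }y(s)\}}.$$

We write $L$ when $\beta\equiv1$. Let $N_k$ be the number of objects with label at least $k$. Theorem 1 of [7] states that

$$1-NDCG(\pi,\mathcal L)\le\frac{L_{\beta_1}(\pi,\mathcal L)}{Z},\qquad 1-MAP(\pi,\mathcal L)\le\frac{L(\pi,\mathcal L)}{N_{k^*}}.\tag{1}$$

Here $\beta_1(s)=G(l(y(s)))D(s)$, where $G$ is the gain and $D$ is the discount. The constant $Z$ is the ideal DCG, and $k^*$ is the lowest label that MAP counts as relevant.

### 2.3 Previous bounds

For scores, [7] proves $L_\beta\le\beta(1)L^p$ and $L_\beta\le\beta(1)L^l/\ln2$. Tighter bounds keep only the worst pair of each object, as in TopPush [13] and the SLAM family [6]. Our loss has the form of SLAM, with score differences replaced by free preferences. Known impossibility results for convex ranking losses [5, 10, 14] concern exact consistency with other targets.

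For preference functions, sorting by the number of wins at most doubles the bipartite pairwise error [4]. QuickSort gives comparable guarantees in expectation for a wider class of sums over pairs [2]. Passing through such sums loses a factor of order $n$ for the essential loss.

The closest positive result comes from scheduling. For $K=2$, regard the objects as weightless unit-length jobs, processed from the bottom of the list. Regard each label vector as a zero-length job, weighted by its probability, that must follow its irrelevant objects. The expected essential loss is then the variable part of the weighted completion time. By [3, 9], minimizing it is a vertex cover problem, which has a 2-approximation. The two-level case of our Proposition 1 thus follows from that work. Our results cover any number of levels, and one deterministic list serves all label vectors simultaneously.

## 3 Main results

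In this section, we first rewrite the essential loss as a count and define the gap. We then treat preference functions and scoring functions in turn.

### 3.1 Essential loss: a count of misplaced objects

An object is *misplaced* in $\pi$ if an object with a smaller label precedes it. Let $d_k$ be the number of misplaced objects with label $k$. A label is *active* if it occurs in $\mathcal L$ and is not the smallest one that occurs. Only objects with active labels can be misplaced.

For an active label $k$, let $w(k)$ be the mean of $\beta(s)$ over $N_{k+1}<s\le N_k$. This is non-decreasing in $k$. Let $\kappa\in[1,\infty]$ be the smallest constant such that $w(k)\le\kappa\beta(N_k)$ for all label vectors under consideration and all active $k$.

**Lemma 1.** *We have $L(\pi,\mathcal L)=\sum_kd_k$ and $L_\beta(\pi,\mathcal L)\le\sum_kw(k)d_k$. If $\kappa$ is finite, then $\sum_kw(k)d_k\le\kappa L_\beta(\pi,\mathcal L)$.*

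*Proof.* For every $y\in Y_{\mathcal L}$, the step of a misplaced object is an error. The misplaced objects with label $k$ occupy $d_k$ distinct positions of $y$, none later than $N_k$.

Now let $y$ order each level as $\pi$ does. Then no other step is an error, and the misplaced objects are the last $d_k$ of their level. Hence

$$L_\beta(\pi,\mathcal L)=\sum_{k\text{ active}}\ \sum_{s=N_k-d_k+1}^{N_k}\beta(s).$$

Each inner sum lies between $d_k\beta(N_k)$ and $d_kw(k)$. □

Clearly $\kappa=1$ for unit weights. It is also $1$ for arbitrary weights when the labels have no ties.

For $\beta_1$ with $D(s)=1/\log_2(1+s)$, we have $\kappa\le2$. It suffices to check that $\frac1m\sum_{s\le m}D(s)\le2D(m)$ for all $m$.

- For $m\le3$, we have $D(m)\ge1/2$.
- For $4\le m\le7$, the mean is below $0.65$ and $D(m)\ge1/3$.
- For $m\ge7$, we have $2m\ln\frac{m+2}{m+1}<2<\ln(m+1)$. This gives $2mD(m)\le(2m+1)D(m+1)$, which carries the claim from $m$ to $m+1$.

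**Definition 1.** *A **convex bound** on $L_\beta$ consists of a convex set $U$ of predictions, a list $\pi_u$ for each $u\in U$, and real convex functions $\Psi(\cdot,\mathcal L)$ on $U$ with $\Psi(u,\mathcal L)\ge L_\beta(\pi_u,\mathcal L)$. Its **gap** is the smallest $\gamma$ such that, for every distribution $P$ of label vectors,*

$$\inf_{u\in U}E_P\Psi(u,\mathcal L)\le\gamma\min_\pi E_PL_\beta(\pi,\mathcal L).$$

*The bound is **score-based** if $U=\mathbb R^n$ and $\pi_f$ sorts $f$ in decreasing order.*

If $u$ minimizes $E_P\Psi$ to within $\epsilon$, the risk of $\pi_u$ is at most $\gamma$ times the optimum, plus $\epsilon$. Dividing both losses by a positive label-dependent factor, as in (1), only reweights $P$ and does not change the gap.

### 3.2 Preference functions: a bound with gap two

We first specify how preferences are turned into a list.

**Definition 2.** *Let $0\le\alpha<1$. A list $\pi$ is **$\alpha$-stable** for $g$ if*

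$$\sum_{r=s+1}^tg_{\pi(s)\pi(r)}\ge-\alpha(t-s)\qquad\text{for all }s<t.\tag{2}$$

*It is **stable** if this holds with $\alpha=0$.*

For tournaments, stability is one half of the feedback property of median orders used by Havet and Thomassé [11].

Stable lists always exist. Put $V_g(\pi)=\sum_{s<t}g_{\pi(s)\pi(t)}$. Moving $\pi(s)$ to just behind $\pi(t)$ changes $V_g$ by $-2$ times the left side of (2), so every maximizer of $V_g$ is stable. When $g_{ij}=f_i-f_j$, the stable lists are exactly those that sort $f$.

For an object $i$ with an active label, put $\xi_i=\max_{j:\,l(j)<l(i)}(1-g_{ij})_+$. Our loss is the convex function

$$\Psi_\beta(g,\mathcal L)=\sum_{i:\ l(i)\text{ active}}w(l(i))\,\xi_i.\tag{3}$$

**Lemma 2.** *Let $\pi$ be $\alpha$-stable for $g$. For any $\mathcal L$ and $k$, the set $M_k$ of misplaced objects with label at least $k$ satisfies*

$$(1-\alpha)|M_k|\le\sum_{i\in M_k}\xi_i.$$

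*Proof.* Split $M_k$ into maximal runs of consecutive positions in $\pi$, and consider one run $R$. The first object of $\pi$ is not misplaced, so $R$ is immediately preceded by an object $j\notin M_k$.

First, we show that $l(i)>l(j)$ for all $i\in R$.

- If $l(j)<k$, this is immediate.
- If $l(j)\ge k$, then $j$ is not misplaced, so all objects up to $j$ have label at least $l(j)$. Each member of $R$ has a larger label than some earlier object. The claim follows by induction along $R$.

Second, the claim gives $\xi_i\ge1+g_{ji}$ for all $i\in R$. By (2),

$$\sum_{i\in R}\xi_i\ge|R|+\sum_{i\in R}g_{ji}\ge(1-\alpha)|R|.$$

Summing over the runs completes the proof. □

**Theorem 1.** *For every preference matrix $g$ and all labels $\mathcal L$, the following hold.*

*(1) If $\pi$ is $\alpha$-stable for $g$, then $(1-\alpha)L_\beta(\pi,\mathcal L)\le\Psi_\beta(g,\mathcal L)$.*

*(2) If $\pi$ is stable for $g$, then*

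$$L_\beta(\pi,\mathcal L)\le\beta(1)L^p(g,\mathcal L),\qquad L_\beta(\pi,\mathcal L)\le\frac{\beta(1)}{\ln2}L^l(g,y)\quad\text{for all }y\in Y_{\mathcal L}.$$

*(3) With any choice of stable lists, $\Psi_\beta$ is a convex bound with gap at most $2\kappa$.*

*Proof.* (1) On the active labels, $w$ is non-negative and non-decreasing. It is therefore a non-negative combination of the indicators $I_{\{\,\cdot\,\ge k\}}$. The same combination of the inequalities in Lemma 2 gives $(1-\alpha)\sum_kw(k)d_k\le\Psi_\beta(g,\mathcal L)$. Now apply Lemma 1.

(2) Each $\phi$ is convex and non-negative, with $\phi(0)=1$ and $c=-\phi'(0)>0$. Thus $\phi(z)\ge(1-cz)_+$. Since $\pi$ is also stable for $cg$, part (1) gives

$$L_\beta(\pi,\mathcal L)\le\beta(1)\sum_{i:\ l(i)\text{ active}}\ \max_{j:\,l(j)<l(i)}\phi(g_{ij}).$$

Replacing each maximum by a sum proves the first inequality. For the second, take the logistic $\phi$. All objects with a smaller label than $y(s)$ follow it in $y$. So the $s$-th term of $L^l$ is at least $\ln2$ times the maximum for $i=y(s)$.

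(3) Given a list $\sigma$, let $g^\sigma$ be the tournament with $g^\sigma_{ij}=1$ when $i$ precedes $j$. Then $\xi_i=2$ if $i$ is misplaced in $\sigma$, and $\xi_i=0$ otherwise. For finite $\kappa$, Lemma 1 gives

$$\Psi_\beta(g^\sigma,\mathcal L)\le2\kappa L_\beta(\sigma,\mathcal L)\qquad\text{for all }\mathcal L.\tag{4}$$

It remains to take $\sigma$ optimal for $P$. □

A standard separation argument shows that every bound with a finite gap satisfies an inequality like (4).

**Lemma 3.** *Suppose a convex bound has gap $\gamma<\infty$. For every list $\pi$ and every $\epsilon>0$, there is a prediction $u^\pi$ with $\Psi(u^\pi,\mathcal L)\le\gamma L_\beta(\pi,\mathcal L)+\epsilon$ for all $\mathcal L$.*

*Proof.* Consider real vectors indexed by the finitely many $\mathcal L$. The vectors that dominate $\Psi(u,\cdot)$ for some $u$ form a convex, upward closed set. The vectors strictly below $\gamma L_\beta(\pi,\cdot)+\epsilon$ form an open convex set.

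If these sets were disjoint, a hyperplane would separate them. Its normal would be non-negative, and could be scaled to a distribution $P$. We would then have $\inf_uE_P\Psi\ge\gamma E_PL_\beta(\pi,\mathcal L)+\epsilon$, a contradiction. □

**Theorem 2.** *Every convex bound on $L$ or $L_{\beta_1}$ has gap at least $2$. In particular, for unit weights, (3) has the smallest possible gap.*

*Proof.* For $i=1,2$, let $\mathcal L_i$ give label $1$ to object $i$ and label $0$ to the others, and let $\pi_i$ start with $i$. Rescale so that $\beta(1)=1$ for these labels. Let $u$ be the midpoint of $u^{\pi_1}$ and $u^{\pi_2}$. By convexity, $\Psi(u,\mathcal L_i)\le\gamma/2+\epsilon$ for both $i$. However, $\pi_u$ has loss $1$ on at least one $\mathcal L_i$. Let $\epsilon\to0$. □

### 3.3 Scoring functions: a nearly linear gap

We now consider all score-based bounds. No symmetry, smoothness or pairwise structure is assumed.

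**Theorem 3.** *Let $n\ge4$ and $2\le K\le n$.*

*(1) Every score-based convex bound on $L$ has gap at least $\dfrac{n}{8\ln(197n/K)}$.*

*(2) Some score-based convex bound on $L$ has gap at most $\dfrac{24n}{2+\ln(n/K)}$.*

The lower bound comes from two conflicting requirements. To tolerate occasional demotions, the scores must decay geometrically along the list. To tolerate occasional promotions, they must not decay too much.

*Proof.* (1) Suppose the gap $\gamma$ is finite, and put $\Gamma=2\gamma$. Let $f^\pi$ be given by Lemma 3 with $\epsilon=1/2$, and write $z^\pi_t=f^\pi_{\pi(t)}$.

First, we record two facts. A finite convex function on $\mathbb R^n$ is continuous. Therefore $\Psi(f,\mathcal L)$ bounds the loss of *every* list that sorts $f$, however ties are broken. Apply this to $f^\pi$ and the two-level labels that mark a prefix of $\pi$. Since $\Psi\le1/2$ for these labels, we get $z_1^\pi>\dots>z_n^\pi$.

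Next, let $\pi\in Y_{\mathcal L}$, and suppose a list that sorts $(1-\eta)f^\pi+\eta f^\sigma$ has $r\ge1$ misplaced objects. By convexity, $r\le\gamma\eta L(\sigma,\mathcal L)+1/2$. Hence

$$r\le\Gamma\eta L(\sigma,\mathcal L).\tag{5}$$

Let $v_t$ be the mean of $z_t^\pi-z_n^\pi$ over all $\pi$, so that $v_1>\dots>v_n=0$.

Second, we demote one object. Fix $t<n$. Give label $1$ to the first $t$ objects of $\pi$ and label $0$ to the others. Obtain $\sigma$ by moving $\pi(t)$ to the end, so that $L(\sigma,\mathcal L)=1$. Put

$$\delta=z_t^\pi-z_{t+1}^\pi,\qquad\Delta=z_t^\sigma-z_n^\sigma.$$

At $\eta=\delta/(\delta+\Delta)$, the objects $\pi(t)$ and $\pi(t+1)$ are tied, so (5) gives $\Delta\le\Gamma\delta$. As $\pi$ runs over all lists, so does $\sigma$. Averaging gives $v_t\le\Gamma(v_t-v_{t+1})$, and therefore

$$v_{t+1}\le e^{-1/\Gamma}v_t.\tag{6}$$

Third, we move several objects at once. Put $q=\lfloor n/4\rfloor$ and $m=\min(K-1,q)$, so that $q\ge n/7$ and $m\ge K/7$. Among the $q$ indices $2q+1,2q+3,\dots,4q-1$, let $T$ consist of the $m$ with the smallest values of $v_t-v_{t+1}$. The mean of these $m$ values is at most $v_{2q+1}/q$.

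Given $\pi$, define $m+1$ levels by cutting $\pi$ after each position in $T$. Obtain $\sigma$ by moving the objects $\pi(t+1)$, $t\in T$, to the front and the objects $\pi(t)$, $t\in T$, to the end, keeping the order within each group. Put

$$\delta=\frac1m\sum_{t\in T}(z_t^\pi-z_{t+1}^\pi),\qquad\Delta=z_q^\sigma-z_{2q+1}^\sigma.$$

For every $t\in T$, we have $f^\sigma_{\pi(t+1)}-f^\sigma_{\pi(t)}\ge\Delta$. For at least $m/2$ of them, we also have $z_t^\pi-z_{t+1}^\pi<2\delta$. At $\eta=2\delta/(2\delta+\Delta)$, each of these objects $\pi(t)$ is misplaced. Since $L(\sigma,\mathcal L)\le n$, (5) gives $m\Delta\le4\Gamma n\delta$. Averaging over $\pi$ as before,

$$m(v_q-v_{2q+1})\le4\Gamma n\,v_{2q+1}/q.\tag{7}$$

Finally, $v_{2q+1}>0$ because $2q+1<n$. Combining (6) and (7), we obtain

$$e^{n/(4\Gamma)}\le e^{(q+1)/\Gamma}\le\frac{v_q}{v_{2q+1}}\le1+\frac{196\,\Gamma}{K}.$$

If $\Gamma\le n$, the right side is at most $197n/K$, and the claim follows. If $\Gamma>n$, the claim is immediate.

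(2) Put $\lambda=1+\frac12\ln(n/K)$, and let $a_t=1+(\lambda+t-1)/n$ for $1\le t\le n$. Since $1\le\lambda\le n$, we have $a_t\le3$ and $a_t\le1+\lambda t/n\le e^{\lambda t/n}$. For each active label $k$, put $c_k=e^{-\lambda(N_k+1)/n}$ and

$$A_k(f)=\Big(\max_{l(j)<k}\frac{f_j}{c_k}-1\Big)_+,\qquad B_k(f)=\max_{S\subseteq\{i:\,l(i)=k\}}\Big(\sum_{t=1}^{|S|}a_t-\sum_{i\in S}\frac{f_i}{c_k}\Big).$$

Both functions are convex and non-negative. Define

$$\Psi(f,\mathcal L)=2n\sum_{k\text{ active}}\big(A_k(f)+B_k(f)/\lambda\big).$$

First, we show that $\Psi$ is an upper bound. Let $S$ consist of the $d_k\ge1$ objects with label $k$ that are misplaced in $\pi_f$. Each has $f_i/c_k\le1+A_k$. Using $\lambda\ge1$, we get

$$B_k+d_kA_k\ge\frac{\lambda d_k}{n}+\frac{d_k(d_k-1)}{2n}\ge\frac{\lambda d_k}{2n}+\frac{d_k^2}{2n}.$$

Thus $2nB_k/\lambda\ge d_k$ or $2nA_k\ge d_k$. Summing over $k$ gives $\Psi(f,\mathcal L)\ge L(\pi_f,\mathcal L)$.

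Second, we bound the gap. Given a list $\sigma$, put $f_{\sigma(t)}=e^{-\lambda t/n}$. Let $d_k$ now refer to $\sigma$, and put $d=L(\sigma,\mathcal L)\le n$.

- Let $p$ be the first position of $\sigma$ with a label below $k$. After it come $N_k+1-p$ objects with label at least $k$, all misplaced. Therefore $A_k\le e^{\lambda d/n}-1\le e^\lambda d/n$.
- For $t>d_k$, the $t$-th lowest object of level $k$ is not misplaced. Its position is thus at most $N_k-t+1$, and its score is at least $c_ke^{\lambda t/n}\ge c_ka_t$. The $d_k$ lowest scores are positive. Therefore $B_k\le3d_k$.

Since $Ke^\lambda=ne^{2-\lambda}\le en/\lambda$, we conclude that

$$\Psi(f,\mathcal L)\le\Big(2Ke^\lambda+\frac{6n}{\lambda}\Big)d\le\frac{12n}{\lambda}L(\sigma,\mathcal L)$$

for all $\mathcal L$. It remains to take $\sigma$ optimal for $P$. □

### 3.4 Summary

Theorems 1–3 determine the smallest gap of a convex bound on the unit-weight essential loss.

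| Predictions | Fixed $K$ | $K=n$ |
|---|---|---|
| Scores, followed by sorting | $\Theta(n/\log n)$ | $\Theta(n)$ |
| Preferences, followed by a stable list | $2$ | $2$ |
| Any convex set, with any deterministic rule | $2$ | $2$ |

For the NDCG weights without a cutoff, the smallest gap lies between $2$ and $4$. By (1), every stable list of every preference matrix satisfies

$$1-NDCG(\pi,\mathcal L)\le\frac{\Psi_{\beta_1}(g,\mathcal L)}{Z},\qquad1-MAP(\pi,\mathcal L)\le\frac{\Psi_1(g,\mathcal L)}{N_{k^*}},$$

where $\Psi_1$ denotes (3) with unit weights.

## 4 Discussion

Two examples show that both the free preferences and the stable lists matter.

**Restricting (3) to scores can spoil its minimizer.** Let $n=K=2m$. Let the labels follow the order $1,\dots,n$ with probability $\frac{m+1}{m+2}$, and the reverse order otherwise. The optimal risk is below $2$, so minimizing $\Psi_1$ over preferences gives a risk below $4$. For scores, put $\delta_t=f_t-f_{t+1}$. Keeping one term of each maximum gives

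$$(m+2)E\Psi_1\ge(m+1)\Big(\sum_{t<m}(1-\delta_t)+\sum_{t\ge m}(1-\delta_t)_+\Big)+\sum_{t<m}(1+\delta_t)+\sum_{i>m}(1+f_1-f_i).$$

The right side does not depend on $\delta_t$ for $t<m$, and it is minimized by $\delta_t=1$ for $t\ge m$. Equality holds if, in addition, $\delta_t=0$ for $t<m$. This minimizer ties the first $m$ objects, and its risk under random tie-breaking is $\Omega(n)$.

**Sorting by wins cannot replace stability.** Take a transitive tournament on $1,\dots,2m$. Add two objects that beat the odd-numbered objects and lose to the even-numbered ones. Give these two the highest labels, and label the rest in their transitive order. Then $\Psi_1\le4$. However, sorting by wins puts each $2r$ before $2r-1$, and so misplaces at least $m$ objects.

We now turn to computation.

**Proposition 1.** *Given a list of label vectors with rational probabilities and weights, one can find in deterministic polynomial time a ranked list whose expected essential loss is at most $2\kappa$ times the minimum.*

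*Proof.* First, minimize $E\Psi_\beta$ over matrices with entries in $[-1,1]$. This is a linear program, and by (4) its value is at most $2\kappa$ times the optimum. Let $g$ be a solution.

Second, for $\theta$ uniform on $[0,1)$, put $h_{ij}=\mathrm{sign}(g_{ij})I_{\{|g_{ij}|>\theta\}}$. This rounding is odd, non-decreasing and unbiased. Being monotone, it commutes with the maxima in (3), so it preserves each $\xi_i$ in expectation. Hence one of the $O(n^2)$ possible matrices $h$ is at least as good as $g$.

Third, while (2) fails for $h$ with $\alpha=0$, make the corresponding move. Each move raises $V_h$ by at least $2$, and $|V_h|\le\binom n2$. A stable list is reached within $\binom n2$ moves, and Theorem 1 applies. □

The same local search applies to the robust sorting problem of Jaiswal, Kumar and Yadav [12]. A tournament agrees with a hidden order $y$, except on pairs that meet an unknown set $B$. The goal is a list having a long common subsequence with $y$. They obtain expected length $n-(3+\epsilon)|B|$ in near-linear time. When all pairs may be read, they note that $n-3|B|$ is attainable in polynomial time, and $n-2|B|$ in exponential time through a minimum feedback vertex set.

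**Proposition 2.** *In robust sorting, every $\alpha$-stable list has a common subsequence with $y$ of length at least $n-2|B|/(1-\alpha)$. In particular, $n-2|B|$ is attainable in deterministic polynomial time.*

*Proof.* Assign distinct labels, with $B$ on top and the other objects ordered as in $y$. Then $\xi_i\le2$ on $B$ and $\xi_i=0$ elsewhere. By Lemma 2, the set $M$ of misplaced objects satisfies $(1-\alpha)|M|\le2|M\cap B|$. Therefore

$$|M\cup B|=|B|+|M|-|M\cap B|\le|B|+\frac{1+\alpha}{1-\alpha}|B|=\frac{2|B|}{1-\alpha}.$$

The objects outside $M\cup B$ appear in the order of $y$. The third step of Proposition 1 finds a stable list. □

It is also unnecessary to evaluate the preference function on all pairs. Let $\tau(\pi,\sigma)$ count the pairs that two lists order differently, and put $C_g=-V_g/2$. For a tournament $h$, the function $C_h$ is the number of disagreements with $h$, up to an additive constant. We use the following result.

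**Theorem (Ailon, Begleiter and Ezra [1], Section 4.3 of the arXiv version).** *Given a tournament $h$, a list $\pi$ and $0<\eta<1/5$, one can read $n\cdot\mathrm{poly}(\log n,1/\eta)$ entries of $h$ and construct a function $F$ such that, with probability at least $1-n^{-3}$,*

$$|F(\sigma)-C_h(\sigma)+C_h(\pi)|\le\eta\,\tau(\pi,\sigma)\qquad\text{for all }\sigma.\tag{8}$$

They use repeated minimization of such estimates to reduce $C_h$. We add a growing penalty, which forces the iteration to stop at a nearly stable list.

**Proposition 3.** *For $0<\epsilon\le1$, a randomized algorithm reads $n\cdot\mathrm{poly}(\log n,1/\epsilon)$ entries of $g$ and, with probability $1-O(n^{-2}\log n)$, returns a list $\pi$ such that $L_\beta(\pi,\mathcal L)\le(1+\epsilon)\Psi_\beta(g,\mathcal L)$ for all $\mathcal L$ and $\beta$. If $g$ is a tournament, this list is $(\epsilon/3)$-stable.*

*Proof.* If $\epsilon<1/n$, read all entries and maximize $V_g$. Otherwise, put $Q=\lceil3/\epsilon\rceil$, $T=\lceil2\log_2n\rceil$ and $\eta=\epsilon/(18T+3)$.

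First, clip the entries of $g$ to $[-1,1]$ and round them away from zero to multiples of $1/Q$. This multiplies $\Psi_\beta$ by at most $1+\epsilon/3$, and leaves tournaments unchanged. The new $g$ is the mean of $2Q$ tournaments, where for $i<j$ the $r$-th has entry $1$ exactly when $r\le Q(1+g_{ij})$. Averaging their estimates gives (8) for $g$.

Second, start from any list $\pi_0$. For $t=0,\dots,T$, construct a fresh estimate $F_t$ around $\pi_t$, and let $\pi_{t+1}$ minimize $F_t(\sigma)+6t\eta\,\tau(\pi_t,\sigma)$. All estimates are valid except with probability at most $2Q(T+1)n^{-3}$. Assume they are valid, and write $\tau_t=\tau(\pi_t,\pi_{t+1})$. Minimality, (8) and the triangle inequality give

$$C_g(\pi_{t+1})-C_g(\sigma)\le2\eta\tau_t+(6t+1)\eta\,\tau(\pi_{t+1},\sigma)\qquad\text{for all }\sigma.\tag{9}$$

For $t<T$, comparing $\pi_{t+2}$ with $\pi_{t+1}$ in the next minimization gives

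$$C_g(\pi_{t+1})-C_g(\pi_{t+2})\ge(6t+5)\eta\tau_{t+1}.$$

Taking $\sigma=\pi_{t+2}$ in (9), we get $\tau_{t+1}\le\tau_t/2$. These distances are integers and $\tau_0<n^2$, so $\tau_T=0$.

Third, apply (9) with $t=T$ to the move of one object down by $r$ positions, which has distance $r$. It shows that $\pi_{T+1}$ is $(\epsilon/3)$-stable for the rounded matrix. Theorem 1 completes the proof, since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. □

With Proposition 2, this gives robust sorting with at most $(2+\epsilon)|B|$ errors from a near-linear number of comparisons. Proposition 3 bounds only the number of evaluations. Its minimization steps use exhaustive search, so it does not match the running time of [12].

## 5 Conclusion and future work

We have shown that the bounds built on the essential loss do not depend on a scoring function. Without one, the best convex bound has gap exactly two. With one, the best gap is $\Theta(n/\log(2n/K))$. The following issues remain open.

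(1) Theorem 3 concerns the tightness of upper bounds. It does not exclude a score-based loss whose minimizers are good for some other reason.

(2) The gap compares optima over unrestricted predictions. The effect of restricted function classes, and the empirical performance of (3), have not been studied here.

(3) For NDCG with a cutoff, our upper bounds remain valid, but $\kappa$ can be infinite. The exact gap for general position weights is unknown.

(4) We do not know whether Proposition 3 can be achieved in near-linear time, or whether a constant gap is possible with $o(n^2)$ real outputs.
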